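# Differentiable Distance Constraints for Causal Discovery Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in confounded systems can be posed as continuous optimization over ancestral, arid, or bow-free acyclic directed mixed graphs (ADMGs). Bhattacharya et al. (2021) showed that each of these classes is the zero set of a differentiable function. On $d$ variables, their function for arid graphs takes $O(d^5)$ operations, and we show that it can vanish to order $2^{d+1}$. We strengthen their theorem by constructing, for all three classes, a differentiable constraint that approximates the squared sup-norm distance to the class to any prescribed relative accuracy. Its gradient is Lipschitz, has size comparable to that distance, and is computable in $O(d^3)$ expected time. We also prove that the defect of the earlier arid constraint is inherent in its form: every polynomial-size composition of smooth nondecreasing operations that characterizes aridity vanishes to order $\exp(\Omega(d/\log^5 d))$ on some graph.

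## 1 INTRODUCTION

Observational studies rarely record every common cause of the variables they measure. ADMGs represent such systems with directed edges for causal effects and bidirected edges for confounding. Arid ADMGs are a particularly useful hypothesis class. They capture the nested Markov constraints of arbitrary ADMGs (Shpitser et al., 2018), and they are exactly the ADMGs whose linear Gaussian models are globally identified (Drton et al., 2011).

Extending the approach of Zheng et al. (2018) for directed acyclic graphs (DAGs), Bhattacharya et al. (2021, Theorem 1) gave differentiable functions that vanish exactly on the ancestral, arid, and bow-free ADMGs. Later methods for confounded data build on these functions (Ashman et al., 2023; Ma et al., 2024; Morinishi and Shimizu, 2025). To our knowledge, their GREENERY algorithm, which evaluates about $d^2$ matrix exponentials, remains the best differentiable characterization of aridity.

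More is known for DAGs. Bello et al. (2022), Nazaret et al. (2024), and Feng and Yan (2026) proposed penalties that respond better to long cycles. Wei et al. (2020) identified a degeneracy of standard constraints at feasible points. Wu et al. (2026) showed that a sufficiently smooth nonnegative constraint vanishes to order at least $2q$ when $q$ edges are needed to complete a cycle. These results concern directed cycles, and that lower bound is at most linear in $d$.

Knowing the zero set of a constraint says little about a point where the constraint is merely small, which is where an optimizer stops. We give a constraint whose value determines the distance to the hypothesis class within a factor $1+\varepsilon$, at every point and in every dimension. For arid graphs it is also cheaper than GREENERY by a factor of $d^2$. We then prove an unconditional lower bound that rules out any comparable guarantee for formulas of the earlier kind.

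Our function is a regularized distance in the sense of Stein (1970, Chapter VI). Such functions exist for all closed sets, so the contribution is one that is monotone, has no stationary points outside the class, and is cheap to evaluate. Like the extension of Lovász (1983), it uses only the chain of thresholded graphs. Bernasconi et al. (2026) also smooth a Boolean function with few queries, for the different purpose of interpolating it on the cube. Our lower bound rests on a communication bound of de Rezende et al. (2020).

Sections 2 and 3 contain an example and background. Section 4 presents the constraint, Section 5 applies it to score-based discovery, and Section 6 gives the lower bounds. Proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Suppose an analyst fits a linear model to ten variables while penalizing violations of aridity. The current estimate has just two edges, $V_1\to V_2$ and $V_1\leftrightarrow V_2$, each with coefficient $1/2$. This *bow* is the simplest possible violation, and its coefficients are far from zero.

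GREENERY operates on the matrices $D$ and $B$ of squared directed and bidirected coefficients. For each root $i$, it starts from these matrices and repeats the following update $d-1$ times:
$$f_u=\tanh\Big(\sum_v (e^B)_{uv}D_{uv}+\mathbb I(u=i)\Big),\qquad D_{uv}\leftarrow D_{uv}f_v,\qquad B_{uv}\leftarrow B_{uv}f_uf_v .$$
It then adds $\sum_u(e^D)_{ui}(e^B)_{ui}-1$ to its output.

Let $D_{12}=B_{12}=t\le1$ initially, and write $b$ for the current value of $B_{12}$. For $i\ne2$ we have $f_2=0$, so the contribution is zero. For $i=2$, an update replaces $b$ by at most $b\,t\sinh(b)\tanh(1)\le tb^2$. Hence $tb\le t^{2^d}$ after $d-1$ updates, and
$$\text{GREENERY}\le \cosh b-1+t\sinh b\le3tb\le 3t^{2^d}.$$

For our analyst, $t=1/4$ and the output is below $10^{-616}$. The scaling constants used in the implementation of Bhattacharya et al. (2021) change this number, but not the exponent $2^d$ as $t\to0$. The function $g$ constructed below instead takes a value between $1/2$ and $(1+\varepsilon)/2$, for every $d$.

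## 3 LINEAR SEMs AND DISTANCE TO A GRAPH CLASS

### 3.1 Mixed Graphs

Fix a set $V$ of $d\ge2$ vertices. Let $E$ be the set of all $m=3d(d-1)/2$ directed and bidirected edges between distinct vertices. We identify a mixed graph with a subset of $E$. It is an ADMG if it has no directed cycle.

A *c-tree with root* $r$ in an ADMG is a set $S\ni r$ of at least two vertices such that the bidirected edges within $S$ connect $S$, and every vertex of $S\setminus\{r\}$ has a child in $S$. Choosing one such child per vertex gives the arborescence in the usual definition. An ADMG is

- *ancestral* if no bidirected edge joins the ends of a directed path;
- *arid* if it has no c-tree;
- *bow-free* if no two vertices are joined by both a directed and a bidirected edge.

A linear structural equation model (SEM) has equations $V_i=\sum_j\delta_{ji}V_j+\epsilon_i$ and error covariance $\beta$. We collect the off-diagonal parameters in $\theta\in\mathbb R^E$. The induced graph is $\mathcal G(\theta)=\{e:\theta_e\ne0\}$.

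### 3.2 Distance and Thresholding

Call a class $\mathbb G$ of graphs *deletion-closed* if it contains $\emptyset$, omits $E$, and contains every subset of each of its members. The three classes above are deletion-closed. Every nontrivial class with a continuous exact constraint is also deletion-closed, because the zero set of a continuous function is closed.

The sup-norm distance from $\theta$ to $\{\theta':\mathcal G(\theta')\in\mathbb G\}$ is
$$\tau(\theta)=\min\big\{\omega\ge0:\{e:|\theta_e|>\omega\}\in\mathbb G\big\}=\max_{A\notin\mathbb G}\ \min_{e\in A}|\theta_e|.\tag{1}$$
Indeed, a perturbation of size $\omega$ can remove exactly the edges with $|\theta_e|\le\omega$. The remaining edges form a member of $\mathbb G$ exactly when they contain no $A\notin\mathbb G$. This is the bottleneck duality of Edmonds and Fulkerson (1970).

Continuous discovery methods finish by discarding coefficients below a threshold. By (1), $\tau(\theta)$ is the smallest threshold for which that step returns a valid graph. It is not differentiable in general where coefficients tie in magnitude.

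## 4 DIFFERENTIABLE DISTANCE CONSTRAINTS

Our construction has two ingredients. The first is a standard mollified maximum. Fix an even, infinitely differentiable probability density $\kappa\le1$ supported in $[-1,1]$. For $Z\sim\kappa$, put
$$a\oplus b=\mathbb E\max(a,b+Z)=a+\psi(b-a),\qquad\psi(z)=\mathbb E\max(0,z+Z).$$
We let $-\infty$ act as an identity for $\oplus$, and evaluate repeated applications from left to right.

The second is a soft minimum with a bonus for each edge. For $0<\varepsilon\le1$ and nonempty $A\subseteq E$, put
$$p=\frac{3m}{\ln(1+\varepsilon)},\qquad R_A(\theta)=2|A|-\ln\sum_{e\in A}|\theta_e|^{-p},$$
with $R_A=-\infty$ if $\theta_e=0$ for some $e\in A$.

> **Algorithm 1** DISTANCE$(\theta,\mathbb G,\varepsilon)$
>
> 1. Sort the edges so that $|\theta_{e_1}|\ge\dots\ge|\theta_{e_m}|$, breaking ties arbitrarily. Let $E_j=\{e_1,\dots,e_j\}$ and $\ell=|\mathcal G(\theta)|$.
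> 2. Find the least $k$ with $E_k\notin\mathbb G$.
> 3. If $k>\ell$, return $g(\theta)=0$.
> 4. Set $L=R_{E_\ell}\oplus R_{E_{\ell-1}}\oplus\dots\oplus R_{E_k}$.
> 5. Return $g(\theta)=e^{L/p}$.

We count arithmetic, comparisons, and evaluations of $\exp,\ln,\psi,\psi'$ as single operations.

**Theorem 1.** *Let $\mathbb G$ be the class of ancestral, arid, or bow-free ADMGs, or any other deletion-closed class. The function $g$ does not depend on how ties are broken, is nondecreasing in each $|\theta_e|$, and has the following properties.*

*(a) For all $\theta$,*
$$\tau(\theta)\le g(\theta)\le(1+\varepsilon)\tau(\theta).$$
*In particular, $g(\theta)=0$ if and only if $\mathcal G(\theta)\in\mathbb G$.*

*(b) Wherever $g>0$, it is infinitely differentiable and*
$$1\le\|\nabla g(\theta)\|_1\le1+\varepsilon.$$

*(c) On all of $\mathbb R^E$, the constraint $h=g^2$ is differentiable, and $\nabla h$ is Lipschitz with constant $O(d^4/\varepsilon)$. Moreover, $g^{j+1}$ is $C^j$ for every $j\geq 1$, and $e^{-1/g}$, extended by zero, is $C^\infty$.*

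*(d) Computing $h$ and $\nabla h$ takes $O(d^3)$ operations for ancestral graphs and $O(d^2\log d)$ for bow-free graphs. For arid graphs it takes $O(d^3)$ expected operations with an answer that is always correct, or $O(d^3\log^2d)$ deterministically. For a general class it takes $O(d^2\log d)$ operations and $O(\log d)$ membership tests.*

Table 1 compares $h$ with the earlier constraints.

| ADMG class | Earlier cost | Earlier order | Cost of $h$ | Order of $h$ |
|---|---|---|---|---|
| Ancestral | $O(d^3)$ | $2d$ | $O(d^3)$ | $2$ |
| Arid | $O(d^5)$ | at least $2^{d+1}$ | $O(d^3)$ expected | $2$ |
| Bow-free | $O(d^3)$ | $2d$ | $O(d^2\log d)$ | $2$ |

*Table 1: Comparison with Bhattacharya et al. (2021), counting a matrix exponential as $O(d^3)$ operations. "Order" is the largest order of vanishing along a ray $t\theta$, $t\downarrow0$, with $\mathcal G(\theta)\notin\mathbb G$.*

It may be surprising that an algorithm which sorts and then runs a discrete test has a smooth output. To see why, imagine applying $\oplus$ to the scores of *all* graphs outside $\mathbb G$, largest graphs first. This formula is exponentially long, but involves no sorting. Suppose a graph $A$ in the list omits an edge that is at least as strong as one of its own. Adding that edge gives an earlier graph whose score is higher by more than one, so $A$ has no effect on the result. Only the thresholded graphs $E_j$ remain, and Algorithm 1 evaluates the long formula exactly.

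The regularity of $h$ is the best possible for its growth rate. For our three classes, a nonnegative exact constraint vanishes on the coordinate axes. If it is twice differentiable at the origin, its Hessian there is positive semidefinite with zero diagonal, and hence zero. Such a constraint cannot be bounded below by a positive multiple of $\tau^2$.

## 5 APPLICATION TO SCORE BASED CAUSAL DISCOVERY

Let $f$ be a differentiable score on an open domain, such as the negative Gaussian log-likelihood. Let $P$ be a sparsity penalty that is nondecreasing in each $|\theta_e|$. This covers the $L_0$ and $L_1$ penalties and the hyperbolic tangent penalty used by Bhattacharya et al. (2021). Gradients below are taken in the edge parameters.

**Corollary 1.1.** *For $\rho>0$, every local minimizer $\theta$ of $f+P+\rho h$ satisfies*
$$\tau(\theta)\le\frac{\|\nabla f(\theta)\|_1}{2\rho}.$$
*Every local minimizer of $f+P+\rho g$ at which $\|\nabla f(\theta)\|_1<\rho$ satisfies $\mathcal G(\theta)\in\mathbb G$.*

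Thus, in a region where $\|\nabla f\|_1\le M$, the weight $\rho=M/(2\omega)$ on $h$ ensures that thresholding any local minimizer at $\omega$ gives a graph in the class. No global optimization is needed. At an arbitrary iterate, $h(\theta)\le\omega^2$ certifies the same conclusion.

## 6 LIMITS OF ALGEBRAIC CONSTRAINTS

We now ask whether a better formula in the style of GREENERY could have achieved a similar guarantee.

A *monotone program* of size $s$ is a sequence of $s$ quantities, the last of which is its output $H(x)$. Each quantity is an input $x_e=\theta_e^2$, a constant, or $\varphi(y,z)$ for two earlier quantities $y,z$. The function $\varphi$ may differ from step to step. We require only that it be $C^2$ and nondecreasing in both arguments on some square $[y_0,y_0+\eta]\times[z_0,z_0+\eta]$, where $\eta>0$ and $y_0,z_0$ are the values at $x=0$.

This permits sums, products of nonnegative quantities, $\tanh$, $\exp$, logarithms of positive quantities, and subtraction of constants. All three constraints of Bhattacharya et al. (2021), in the matrix-power form that they implement, are monotone programs of polynomial size. Write $\mathbf 1_A$ for the indicator vector of a graph $A$.

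**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $d$. Let $H$ be a monotone program of size $s$ that, for $x\ge0$ near zero, vanishes exactly when the support of $x$ is an arid ADMG. Then there are a non-arid bow-free ADMG $A$ and an integer $K$ with*
$$H(t\mathbf 1_A)=O(t^K)\quad(t\downarrow0),\qquad \log K\cdot\log s\ge\frac{c\,d}{\log^4d}.$$

Polynomial size therefore forces an order of vanishing of $\exp(\Omega(d/\log^5d))$. Conversely, an error bound $\tau^j\le CH$ with $j$ polynomial in $d$ forces size $\exp(\Omega(d/\log^5d))$, however large $C$ is. The latter bound is tight up to logarithmic factors in the exponent. Summing one monomial for each directed cycle and each edge-minimal c-tree gives a program of size $\exp(O(d\log d))$ and degree at most $2d-2$.

Ancestral and bow-free graphs face no such obstruction, as Table 1 shows. The difference is that c-trees can simulate arbitrary monotone circuits. This also gives a conditional obstruction to formulas that use cancellation, which we state together with evidence about the cubic running time.

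**Theorem 3.**

*(a) Deciding aridity is P-complete, even for bow-free ADMGs.*

*(b) Suppose that polynomials $H_d$ are computed by polynomial-size circuits using $+,-,\times$ and the constant $1$. Suppose that $H_d(t\mathbf 1_A)$ is identically zero for arid $A$, and otherwise has a nonzero coefficient of degree at most $d^{O(1)}$ in $t$. Then every problem in P has nonuniform circuits of polynomial size and polylogarithmic depth.*

*(c) Triangle detection on $n$ vertices reduces in $O(n^2)$ time to deciding aridity on $3n+1$ vertices.*

Detecting triangles in time $O(n^{3-\eta})$ for some $\eta>0$ yields Boolean matrix multiplication in time $O(n^{3-\eta'})$ for some $\eta'>0$ (Vassilevska Williams and Williams, 2018). By (c), any exact aridity constraint with a polynomially faster zero test than ours would therefore give a subcubic algorithm for Boolean matrix multiplication.

## 7 CONCLUSION

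Ancestral, arid, and bow-free ADMGs all admit differentiable constraints that measure distance to the class and can be evaluated in cubic expected time. For arid graphs, no polynomial-size monotone program has a comparable error bound.

Our constraint has some costs. It is not analytic, it calls a graph algorithm, and its gradient can be nonzero on edges that lie in no forbidden structure. Our guarantees concern feasibility and computation, and the score remains nonconvex. We have not studied the effect on structure recovery empirically.

---

# Appendix

Appendix A analyzes Algorithm 1. Appendix B encodes circuits as mixed graphs. Appendix C proves the results of the main text.

## A DETAILS OF THE DISTANCE ALGORITHM

### A.1 A Formula Without Sorting

Since $|Z|\le1$ and $\mathbb EZ=0$, the operation $\oplus$ satisfies
$$a\oplus b=\max(a,b)\ \text{ if }|a-b|\ge1,\qquad \max(a,b)\le a\oplus b\le\max(a,b+1).\tag{2}$$
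It is nondecreasing in both arguments. Its partial derivatives are $1-w$ and $w$, where $w=\psi'(b-a)\in[0,1]$. We have $w=0$ if $b\le a-1$, and $w=1$ if $b\ge a+1$. Also, $\psi''=\kappa$.

List all graphs outside $\mathbb G$ as $A_1,\dots,A_N$, in a fixed order of nonincreasing size, and define
$$L^*(\theta)=R_{A_1}(\theta)\oplus\dots\oplus R_{A_N}(\theta).$$
By (2) and induction, each partial result lies between the largest score seen so far and that score plus one. If $\tau(\theta)=0$, all scores are $-\infty$, and so is $L^*(\theta)$.

**Lemma 1.** *Suppose $\tau(\theta^\circ)>0$. Compute $\ell$, $k$, and the sets $E_j$ at $\theta^\circ$, with any tie-breaking, and hold them fixed. Then for all $\theta$ in a neighborhood of $\theta^\circ$,*
$$L^*(\theta)=R_{E_\ell}(\theta)\oplus\dots\oplus R_{E_k}(\theta).\tag{3}$$

*Proof.* The set $T=E_\ell=\mathcal G(\theta^\circ)$ is in the list and precedes its proper subsets. The scores of nonempty subsets of $T$ are finite and continuous near $\theta^\circ$. If $A\not\subseteq T$, then $R_A(\theta)\to-\infty$ as $\theta\to\theta^\circ$. Hence, near $\theta^\circ$, all such $A$ satisfy $R_A\le R_T-2$.

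The partial result before $T$ is thus at most $R_T-1$. By (2), the partial result after $T$ equals $R_T$, and later sets $A\not\subseteq T$ have no effect.

Now let $A\subseteq T$ be a listed set that is not one of the $E_j$. There are $e\in T\setminus A$ and $e'\in A$ with $|\theta^\circ_e|\ge|\theta^\circ_{e'}|$. Adding $e$ to $A$ at most doubles the sum in the definition of $R_A$. At $\theta^\circ$, therefore,
$$R_{A\cup\{e\}}\ge R_A+2-\ln2>R_A+1.$$
The inequality $R_{A\cup\{e\}}>R_A+1$ persists nearby. The graph $A\cup\{e\}$ lies outside $\mathbb G$ and precedes $A$, so $A$ has no effect by (2). The remaining sets are $E_\ell,\dots,E_k$, in that order. ∎

It follows that $g=e^{L^*/p}$ everywhere. Wherever $g>0$, differentiating Algorithm 1 with the sorting, $k$, and $\ell$ held fixed gives the true derivatives, even at ties.

### A.2 Finding the First Violation

We use two results on connectivity under edge deletions.

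- Starting from the complete graph on $d$ vertices, a fixed sequence of edge deletions can be processed in $O(d^2)$ expected total time, with connectivity queries answered correctly in constant time (Thorup, 1999).
- Deterministically, edge updates and connectivity queries take $O(\log^2d)$ amortized time each (Holm et al., 2001).

The pruning below is the usual closure computation for c-trees, as in Shpitser et al. (2011). Gai et al. (2003) used dynamic connectivity for a similar problem on two undirected graphs.

**Lemma 2.** *Step 2 of Algorithm 1 can be carried out within the bounds of Theorem 1(d).*

*Proof.* Membership of $E_j$ in $\mathbb G$ is monotone in $j$, so binary search uses $O(\log d)$ tests. For bow-free ADMGs, each test takes $O(d^2)$ operations.

For ancestral ADMGs, let $J_{uv}$ be the least $j$ for which $E_j$ has a nonempty directed walk from $u$ to $v$. The minimax form of the Floyd–Warshall algorithm computes $J$ in $O(d^3)$ operations. Then $k$ is the least of the numbers $J_{uu}$ and $\max(J_{uv},j)$, where the latter ranges over ordered pairs $u\ne v$ with $e_j=u\leftrightarrow v$.

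For arid ADMGs, first use binary search to find the least $k_0$ for which $E_{k_0}$ has a directed cycle. For each vertex $r$, start with $j=k_0-1$ and $S=V$, and repeat these steps.

1. In the subgraph of $E_j$ induced by $S$, remove a vertex other than $r$ that has no child or no bidirected path to $r$. Continue until there is none.
2. If $S=\{r\}$, stop and set $k_r=j+1$. Otherwise decrease $j$ by one.

Step 1 never removes a vertex of a c-tree of $E_j$ with root $r$. Decreasing $j$ creates no c-trees. Thus $S$ always contains all such c-trees. After step 1, $S$ is itself such a c-tree unless $S=\{r\}$. Hence $k_r$ is the first index at which there is a directed cycle or a c-tree with root $r$, and $k=\min_rk_r$.

For a fixed root, maintain each vertex's number of children in $S$. Each edge disappears at most once, so this costs $O(d^2)$ in total.

Initialize the connectivity structure with the complete graph, and delete a pair as soon as it is not a bidirected edge of $E_j$ within $S$. After each deletion, one query detects whether a component has split. There are at most $d-1$ splits. After each, $d$ queries identify the vertices separated from $r$, and these are queued for removal.

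There are thus $O(d^2)$ deletions and queries per root. Their sequence depends only on the input and the correct answers, and not on the random choices of the data structure. Applying the two cited results and summing over roots proves the bounds. ∎

## B CIRCUITS AS MIXED GRAPHS

**Lemma 3.** *Consider a monotone Boolean circuit with $N$ nodes, including inputs, whose AND gates have two arguments and whose output is not an input. For every $d\ge2N+2$, there is a map from assignments $x$ to bow-free ADMGs $A(x)$ on $d$ vertices with these properties:*

1. *Each input controls one edge, which is present exactly when that input is $1$. All other edges are fixed.*
2. *$A(x)$ is non-arid if and only if the circuit accepts $x$.*

*Proof.* Take a vertex for each node, a twin $v'$ for each AND gate $v$, and two further vertices $z,r$. Pad with isolated vertices. Writing $o$ for the output, include the following edges.

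| Element | Edges |
|---|---|
| Input $v$ | $v\leftrightarrow r$, and $v\to z$ if $x_v=1$ |
| OR gate $v$ | $v\leftrightarrow r$, and $v\to a$ for each argument $a$ |
| AND gate $v=a\wedge b$ | $v\to a$, $\ v'\to b$, $\ v\leftrightarrow v'\leftrightarrow r$ |
| Vertex $z$ | $z\to r$, $\ z\leftrightarrow o$ |

The directed part is acyclic. After $r$ is removed, no bidirected component contains a directed edge. The only parent of $r$ is $z$, which has no bidirected edge to $r$. Hence the graph is bow-free.

If the circuit accepts, then $r$, $z$, the true nodes, and the twins of true AND gates form a c-tree with root $r$.

Conversely, let $S$ be a c-tree. It contains $r$, by the observation about bidirected components. Since $r$ has no children, it is the root. Its only parent $z$ is therefore in $S$, and so is $o$, the only bidirected neighbor of $z$.

We show by induction from the inputs that every circuit node in $S$ is true. An input in $S$ has a child, so its value is $1$. An OR gate in $S$ has an argument in $S$. If an AND gate $v=a\wedge b$ is in $S$, then its only child $a$ is in $S$. Every bidirected path from $v$ to $r$ passes through $v'$, so $v'\in S$, and hence $b\in S$. This completes the induction, and shows that $o$ is true. ∎

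## C PROOFS

### Proof of Theorem 1

By Lemma 1, $g=e^{L^*/p}$. This proves independence of tie-breaking. It also proves monotonicity, since each $R_A$ is nondecreasing in each $|\theta_e|$. From now on write $L=L^*$.

**(a) Distance.** The case $\tau=0$ is immediate. Otherwise, (1) gives $R_A\le2m+p\ln\tau$ for every $A\notin\mathbb G$. Since $\tau=|\theta_{e_k}|$, we also have
$$R_{E_k}\ge2k-\ln k+p\ln\tau\ge p\ln\tau.$$
Thus $p\ln\tau\le L\le p\ln\tau+2m+1$. The claim follows from $e^{(2m+1)/p}\le e^{3m/p}=1+\varepsilon$.

**(b) Gradient.** Formula (3) is a smooth function of the nonzero coordinates alone, so $g$ is $C^\infty$ wherever it is positive. Let $\lambda_j$ be the derivative of the right side of (3) with respect to the score $R_{E_j}$. These weights are nonnegative and sum to one. We claim that
$$\lambda_j>0\quad\Longrightarrow\quad L-m\le R_{E_j}\le L.\tag{4}$$

The upper bound follows from (2). For the lower bound, $\lambda_j>0$ implies that the partial result before $E_j$ is less than $R_{E_j}+1$. By (2), the partial result after $E_j$ is at most $R_{E_j}+1$. At each later step $a\oplus b$, the derivative in $a$ must be positive, so $b<a+1$ and
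$$a\oplus b\le a\oplus(a+1)=a+1.$$
There are at most $m-1$ later steps, which proves (4).

Put $y_e=1/|\theta_e|$ for $e\in E_\ell$. The chain rule gives
$$\frac{\partial g}{\partial\theta_e}=\frac g{\theta_e}\sum_{\substack{k\le j\le\ell\\ e\in E_j}}\frac{\lambda_j\,y_e^p}{\sum_{e'\in E_j}y_{e'}^p},\qquad
\|\nabla g\|_1=g\sum_{j=k}^{\ell}\lambda_j\frac{\sum_{e\in E_j}y_e^{p+1}}{\sum_{e\in E_j}y_e^p}.\tag{5}$$

Fix $j$ with $\lambda_j>0$, and recall that $\sum_{e\in E_j}y_e^p=\exp(2j-R_{E_j})$. By (4), every $e\in E_j$ satisfies
$$y_e\le e^{(3m-L)/p}=(1+\varepsilon)/g.$$
The last ratio in (5) is a weighted average of these $y_e$, so it is at most $(1+\varepsilon)/g$. By Jensen's inequality, it is at least
$$\Big(\frac1j\sum_{e\in E_j}y_e^p\Big)^{1/p}\ge e^{-R_{E_j}/p}\ge\frac1g.$$
This proves (b). It also shows that
$$\partial g/\partial\theta_e=0\quad\text{on the open set }\{\theta:|\theta_e|<g(\theta)/(1+\varepsilon)\}.\tag{6}$$

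**(c) Regularity.** At a point where $g>0$, call a coordinate *small* if it satisfies the inequality in (6). Every partial derivative involving a small coordinate vanishes there. All other coordinates satisfy $|\theta_e|\ge g/2$.

Use the variables $u_e=p\ln|\theta_e|$ for $e\in E_\ell$. In these variables, each score has bounded derivatives of every positive order. So does $\oplus$. There are finitely many formulas (3), so each $u$-derivative of $g$ is $O(g)$, uniformly in $\theta$. Since $\partial/\partial\theta_e=(p/\theta_e)\,\partial/\partial u_e$, we obtain
$$|\partial^\alpha g|\le C_{\alpha,d,\varepsilon}\,g^{1-|\alpha|}$$
for every multi-index $\alpha$. Consequently, as $g\to0$,
$$\partial^\alpha(g^{j+1})=O(g^{j+1-|\alpha|}),\qquad\partial^\alpha(e^{-1/g})=O(g^{-2|\alpha|}e^{-1/g}).$$

Extend these derivatives by zero to $\{g=0\}$. By (a), a function that is $O(g)$ is continuous on that set, and a function that is $O(g^2)$ is differentiable there with derivative zero. Induction on $|\alpha|$ shows that $g^{j+1}$ is $C^j$ and $e^{-1/g}$ is $C^\infty$.

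For the Lipschitz bound, take a point where $g>0$ and differentiate along a direction $v$ with $\|v\|_\infty\le1$. We may assume that $v$ vanishes on small coordinates. With $U=2p/g$, we have $|u_e'|\le U$ and $|u_e''|\le U^2$.

The first derivative of a score is a weighted mean of the $u_e'$. Its second derivative is the weighted mean of the $u_e''$ minus the weighted variance of the $u_e'$. These are bounded in absolute value by $U$ and $2U^2$ respectively. Furthermore,
$$(a\oplus b)'=(1-w)a'+wb',\qquad(a\oplus b)''=(1-w)a''+wb''+\kappa(b-a)\,(b'-a')^2.$$
Induction along (3) gives $|L'|\le U$ and $|L''|\le4mU^2$. Since $h=e^{2L/p}$,
$$|h''|\le g^2\Big(\frac{4U^2}{p^2}+\frac{8mU^2}p\Big)=16+32mp=O(d^4/\varepsilon).$$

This bounds the spectral norm of the Hessian wherever $g>0$, and so gives the Lipschitz estimate on segments that avoid $\{g=0\}$. If a segment meets that set, apply the estimate from each endpoint to the nearest point of the intersection, where $\nabla h=0$.

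**(d) Cost.** Sorting takes $O(d^2\log d)$ operations, and Lemma 2 finds $k$. Prefix sums give all the scores in $O(m)$ operations. A forward and a backward pass through (3) give $L$ and the $\lambda_j$. Suffix sums then give the gradient (5) in $O(m)$ operations. Finally, $\nabla h=2g\nabla g$ where $g>0$, and $\nabla h=0$ elsewhere. ∎

### Proof of Corollary 1.1

There is nothing to prove if $g(\theta)=0$. Otherwise move in the direction $v=-\operatorname{sign}(\theta)$, with $\operatorname{sign}(0)=0$. Small steps do not increase $P$. The directional derivative of $f$ is at most $\|\nabla f\|_1$. By (5), that of $g$ is $-\|\nabla g\|_1\le-1$.

At a local minimizer of the first objective, it follows that $0\le\|\nabla f\|_1-2\rho g$, and $\tau\le g$ gives the claim. For the second objective we obtain $0\le\|\nabla f\|_1-\rho$, contrary to the hypothesis. ∎

### Proof of Theorem 2

We use the following known lower bound.

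**Fact.** *For every large $n$, there are a DAG $\Gamma$ with at most $n$ vertices, in-degree at most two, and a single sink, and an integer $q=O(\log n)$, such that the following problem needs $\Omega(n/\log n)$ bits of deterministic communication. Alice and Bob hold labelings $a$ and $b$ of the vertices by $\{1,\dots,q\}$. A vertex $v$ is matched if $a_v=b_v$. They must either name an unmatched vertex whose predecessors are all matched, or correctly report that the sink is matched.*

This is the falsified-clause problem for the pebbling formula of $\Gamma$, composed with equality on $q$ values. By de Rezende et al. (2020, Theorem 3.1), for an unsatisfiable 3-CNF on at most $n$ variables with Nullstellensatz degree $\Delta$, any gadget of rank at least $36en/\Delta$ gives communication complexity at least $\Delta$. Equality has rank $q$. By their Lemma 1.4, the degree $\Delta$ of a pebbling formula equals the reversible pebbling price of its graph. That is at least the ordinary pebbling price, which is $\Omega(n/\log n)$ for the graphs of Paul et al. (1977).

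**Step 1: from the program to a Boolean circuit.** Fix a graph $A$. For each quantity $Q$ of the program, the increment $Q(t\mathbf 1_A)-Q(0)$ is nonnegative and nondecreasing for small $t$, and tends to zero with $t$. Say that $Q$ is *on* if the increment is positive for all small $t>0$. Otherwise it is zero for all small $t$, and $Q$ is *off*. An input $x_e$ is on exactly when $e\in A$, and constants are off.

For $Q=\varphi(y,z)$, put $\Phi(u,v)=\varphi(y_0+u,z_0+v)-\varphi(y_0,z_0)$. Each of $\Phi(u,0)$, $\Phi(0,u)$, and $\Phi(u,u)$ is either positive for all small $u>0$ or zero for all small $u$. Also, $\Phi(u,v)$ lies between the diagonal values at $\min(u,v)$ and $\max(u,v)$. The status of $Q$ is therefore a monotone Boolean function of the statuses of $y$ and $z$, and this function does not depend on $A$. The possibilities are as follows.

| Status of $Q$ | off | $y$ | $z$ | $y\vee z$ | $y\wedge z$ |
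|---|---|---|---|---|---|
| $\Phi(u,v)$ near zero | $0$ | $O(u)$ | $O(v)$ | $O(u+v)$ | $O(uv)$ |

The middle three bounds follow from the mean value theorem, using $\Phi(0,v)=0$ in case $y$ and $\Phi(u,0)=0$ in case $z$. In the last case, $\Phi$ vanishes on both axes, so it is the double integral of its bounded mixed derivative.

We obtain a monotone Boolean circuit with $s$ nodes. Since $H(0)=0$, it accepts exactly the graphs that are not arid ADMGs.

A *proof tree* for a node that is on is obtained by unfolding the circuit below it. We keep both arguments of each AND, one argument that is on at each OR, and the copied argument in cases $y$ and $z$. The leaves are edges of $A$, possibly repeated. The least number of leaves adds at an AND and takes the minimum at an OR. By the table and induction,
$$H(t\mathbf 1_A)=O(t^{K(A)}),\tag{7}$$
where $K(A)$ is the least number of leaves in a proof tree for the output. We have $K(A)\ge2$, since a tree with one leaf would make the circuit accept a graph with one edge.

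**Step 2: from a small proof tree to a protocol.** Suppose Alice holds an accepted graph $A$ with $K(A)\le K$, and Bob holds a rejected graph $A'$. We show that they can find an edge of $A\setminus A'$ with $O(\log K\log s)$ bits. This is the game of Karchmer and Wigderson (1990), and we use tree splitting as in Ruzzo (1980).

Alice fixes a smallest proof tree. From any of its nodes that is off for Bob, there is a path to a leaf consisting of nodes that are off for Bob. She maintains a current root that is off for Bob, initially the output, and cuts away subtrees whose roots Bob declares to be on. Some remaining leaf below the current root is therefore always off for Bob.

Suppose $M\ge2$ of the original leaves remain below the current root. Alice descends toward the child with more remaining leaves until she reaches a node with at most $2M/3$ of them. That node has at least $M/3$. She sends its name in the circuit, and Bob replies with its status. If it is off, it becomes the current root. Otherwise she cuts its subtree.

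In both cases at most $2M/3$ leaves remain. After $O(\log K)$ rounds of $O(\log s)$ bits, one leaf remains, and she announces it. It is an edge of $A\setminus A'$.

**Step 3: the hard instances.** We encode the Fact by a generation circuit of the kind used by Raz and McKenzie (1999). Introduce an input $x_{v,\gamma,i}$ for each vertex $v$ of $\Gamma$, labeling $\gamma$ of its predecessors, and label $i$. Introduce also an input $x_i$ for each label. Define
$$[v,i]=\bigvee_\gamma\Big(x_{v,\gamma,i}\wedge\bigwedge_{u\in\operatorname{pred}(v)}[u,\gamma_u]\Big),\qquad\text{output}=\bigvee_i\big(x_i\wedge[\text{sink},i]\big).$$
This circuit has $O(nq^3)$ nodes. For a suitable $n=\Theta(d/\log^3d)$, Lemma 3 encodes it on $d$ vertices.

Alice sets to $1$ exactly the inputs $x_{v,a|_{\operatorname{pred}(v)},a_v}$ and $x_{a_{\text{sink}}}$. By induction every $[v,a_v]$ is true, so her graph is non-arid and bow-free.

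Bob sets to $0$ exactly the inputs $x_{v,b|_{\operatorname{pred}(v)},i}$ with $i\ne b_v$, together with $x_{b_{\text{sink}}}$. By induction $[v,i]$ is false whenever $i\ne b_v$. The output is false, so his graph is arid.

An edge of Alice's graph that is missing from Bob's corresponds to an input that she sets to $1$ and he sets to $0$. If this is $x_i$, the sink is matched. If it is $x_{v,\gamma,i}$, then $v$ is unmatched and its predecessors are matched. Either outcome solves the problem in the Fact.

Let $K$ be the maximum of $K(A)$ over Alice's possible graphs. Step 2 and the Fact give
$$\log K\cdot\log s=\Omega(n/\log n)=\Omega(d/\log^4d).$$
A graph attaining the maximum satisfies the theorem by (7). ∎

### Proof of Theorem 3

**(a)** The pruning in Lemma 2 decides aridity in polynomial time. Monotone circuit evaluation is P-complete under logarithmic-space reductions (Goldschlager, 1977). The graph in Lemma 3 can be constructed in logarithmic space, and P is closed under complement.

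**(b)** Let $s$ bound the circuit size, and let $K=d^{O(1)}$ be the degree bound in the hypothesis. Write $H^{(j)}$ for the homogeneous part of $H_d$ of degree $j$. Then $A$ is arid if and only if $H^{(j)}(\mathbf 1_A)=0$ for every $j\le K$.

By induction over gates, the absolute values of the coefficients of $H_d$ sum to at most $2^{2^s}$. The nonzero integers $H^{(j)}(\mathbf 1_A)$, over all $A$ and $j\le K$, thus have at most $(K+1)2^{m+s}$ prime factors in total. Some prime $\nu$ with polynomially many bits divides none of them.

Tracking homogeneous parts gate by gate computes each $H^{(j)}$ with $O(sK^2)$ gates. Over any field, a polynomial of polynomial degree and circuit size has a circuit of polynomial size and depth $O(\log^2d)$ (Valiant et al., 1983). Apply this over $\mathbb F_\nu$. Addition and multiplication modulo $\nu$ have Boolean circuits of polynomial size and polylogarithmic depth. Hence aridity has such circuits, and by (a), so does every problem in P.

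**(c)** Given a simple undirected graph, create one vertex $a$, and vertices $b_u,c_u,r_u$ for each of its vertices $u$. For every $u$, add
$$a\to b_u,\qquad a\leftrightarrow c_u,\qquad a\leftrightarrow r_u.$$
For every ordered adjacent pair $(u,v)$, add
$$b_u\to c_v,\qquad c_u\to r_v,\qquad b_u\leftrightarrow r_v.$$
The result is an ADMG. A triangle $u,v,w$ gives the c-tree $\{a,b_u,c_v,r_w\}$.

Conversely, let $S$ be a c-tree. If it contained no $b_u$, bidirected connectivity would force $a\in S$. Then $a$ would have no child in $S$ and would be the root, which is impossible because it has no parents.

So $S$ contains some $b_u$, and with it a bidirected neighbor $r_w$. Being childless, $r_w$ is the root. The vertex $b_u$ has a child $c_v\in S$. In turn, $c_v$ has a child in $S$, which is childless and must be $r_w$. Thus $u,v,w$ are pairwise adjacent. ∎
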